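\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\rr}{\mathrm{r}}
\newcommand{\bb}{\mathrm{b}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}

\begin{document}

\title{Two Hops Suffice for Uniform Averaging by Gossip}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Borkar, Makhijani and Sundaresan proposed to speed up gossip by letting an agent pull values from its neighbors' neighbors, and left the best choice of polling probabilities open. We determine, up to a polylogarithmic factor, what this device can achieve when the target is the uniform average and speed is measured on the limiting ordinary differential equation. Consider a connected undirected network of $d$ agents, each polling at most once per slot on average. Relaying over any number of hops needs time at least $1/(4\Phi^*)$, where $\Phi^*$ is the largest conductance of a doubly stochastic matrix on the network. We prove that on every such network there exists a single, fixed two-hop polling matrix that attains this bound to within a power of $\log d$. Two is the least number of hops with this property, since one hop is quadratically slower on a path. The restriction on the target is also needed: for nonuniform averages a third hop can bring an unbounded gain.
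\end{abstract}

\begin{IEEEkeywords}
gossip algorithm; multihop; nonreversible Markov chain; conductance; Poisson equation; treewidth
\end{IEEEkeywords}

\section{Introduction}

In a gossip algorithm, each agent repeatedly polls another and moves its own estimate toward the value it receives. Borkar, Makhijani and Sundaresan \cite{BMS} study such schemes as stochastic approximation algorithms, through a limiting ordinary differential equation (o.d.e.) whose speed is set by the polling matrix $P$. In \cite[Sec.~V-A]{BMS} they suggest a two-hop variant, in which the agent polled may hand over a value obtained from one of its own neighbors. They try the matrix $\alpha P+(1-\alpha)P^2$ and leave the optimal choice for future work. This article asks how far the idea can be pushed. The mixture just mentioned gains at most a factor of four in the spectral gap. We show that, for the uniform average on any connected undirected network, a well chosen two-hop matrix makes the o.d.e.\ converge within a polylogarithmic factor of the best time achievable with \emph{arbitrarily many} hops and the same polling budget.

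The relevant limit is the inverse conductance of the network. Symmetric one-hop matrices can take as long as its square, even after optimization \cite{OTZ}. Diaconis, Holmes and Neal \cite{DHN} removed the square on a path by making two copies of each node. Chen, Lov\'asz and Pak \cite{CLP} showed that such `lifts' reach the conductance bound in general, up to logarithms, using polynomially many copies. Jung, Shah and Shin \cite{JSS} reduced the size of the lift to about the number of links divided by the conductance, and also gave `pseudo-lifts' that mix in the diameter. These are the closest earlier results. They enlarge the state space, so an agent has to maintain many iterates. In another direction, averaging along long routes is order optimal on grids and random geometric graphs \cite{BDTV}. Our matrix has one state per agent, uses routes of at most two links, and exists on every network, with no bound on the degrees.

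The difficulty is that two hops leave very little room. By skipping alternate nodes they provide just two disjoint copies of the network. These two copies must mix the data, bring it back for further mixing, and serve every agent, without the different streams running into each other. For the mixing we borrow from work on routing with congestion two \cite{CL,CC}, where the cut-matching game \cite{KRV} is played in a sequence of disjoint clusters. Most of our effort goes into the other two tasks, and into ruling out slowly decaying oscillations.

Section \ref{sec:model} sets up the model, proves the lower bounds and states the main theorem. Section \ref{sec:tree} gives an explicit two-hop scheme on a tree. Section \ref{sec:core} reduces a general network to a small core with trees attached, and Section \ref{sec:lanes} finds a system of disjoint paths in the core. Section \ref{sec:plan} builds the two-hop matrix and Section \ref{sec:time} bounds its convergence time. Section \ref{sec:misc} discusses the limits of the result. The Appendix recalls the published theorems that we use.

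\section{Relaying and its limits}
\label{sec:model}

Let $\G$ be a connected undirected graph on $\V=\{1,\ldots,d\}$, $d\ge2$. A \emph{plan} is a finite family of walks in $\G$ with nonnegative weights. The weight of a walk from $i$ to $j\neq i$ is the probability that, in a given slot, $i$ pulls the value of $j$ along that walk. The intermediate agents pass the value on without averaging it into their own iterates. A plan is \emph{$k$-hop} if its walks have at most $k$ steps.

Let $q(i,j)$, $i\ne j$, be the total weight of the walks from $i$ to $j$, and complete the diagonal of $Q=[[q(i,j)]]$ so that the rows sum to one. Let $\bar p(i,j)$ be the total weight of the steps from $i$ to $j$ in all the walks. The \emph{load} $\sum_j\bar p(i,j)$ is the mean number of polls that $i$ makes per slot, for itself or for others. The plan is \emph{admissible} if every load is at most one and $Q$ is doubly stochastic.

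The basic gossip scheme of \cite{BMS} with polling matrix $Q$ has the limiting o.d.e.
\begin{equation}
\dot x(t)=(Q-I)x(t). \label{ode}
\end{equation}
With $\eta$ the uniform distribution on $\V$, define
\[
\tau(Q):=\inf\Big\{t:\max_i\|e^{t(Q-I)}(i,\cdot)-\eta\|_{TV}\le\tfrac14\Big\}.
\]
Write $\|x\|_{sp}:=\max_ix_i-\min_ix_i$. In time $\tau(Q)$, (\ref{ode}) brings every coordinate within $\|x(0)\|_{sp}/4$ of the average, and so halves the span. Consequently
\begin{equation}
\gap(Q)\ge(\ln2)/\tau(Q), \label{gap}
\end{equation}
where $\gap(Q)$ is the minimum of $\mathrm{Re}(1-\lambda)$ over the eigenvalues of $Q$, one copy of the eigenvalue $1$ being omitted. Let $\tau_k$ be the infimum of $\tau(Q)$ over admissible $k$-hop plans, and $\tau_\infty$ the infimum over all admissible plans. Finally, let
\[
\Phi^*:=\max_P\ \min_{0<|S|\le d/2}\ \frac1{|S|}\sum_{i\in S,\,j\notin S}p(i,j),
\]
where $P$ ranges over doubly stochastic matrices whose off-diagonal entries are supported on the links of $\G$.

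\begin{thm}
\label{thm:lower}
The following hold.
\begin{itemize}
\item[(i)] $\tau_\infty\ge1/(4\Phi^*)$.
\item[(ii)] On the path with $d$ nodes, $\Phi^*\ge1/d$ but $\tau_1\ge(d^2-1)/9$. Every symmetric $k$-hop polling matrix on the path has $\tau(Q)\ge(d^2-1)/(9k^2)$.
\item[(iii)] For stochastic $P$ and $0\le\alpha\le1$, we have $\gap(\alpha P+(1-\alpha)P^2)\le4\gap(P)$.
\end{itemize}
\end{thm}

\begin{IEEEproof}
(i) At each node, $\bar p$ has the same net outflow as $q$, namely zero. Hence $\bar p$ extends to a doubly stochastic matrix on $\G$. A walk from a set to its complement has a step leaving the set, so some $S$ with $0<|S|\le d/2$ satisfies $\sum_{i\in S,j\notin S}q(i,j)\le\Phi^*|S|$. Start the chain with generator $Q-I$ uniformly on $S$. Its law stays below $1/|S|$ at every node, so it is outside $S$ at time $t$ with probability at most $t\Phi^*$. At time $\tau(Q)$ this probability is at least $1/4$.

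(ii) Weights $1/2$ on the links give $\Phi^*\ge1/d$. For symmetric $Q$, the test function $i\mapsto i$ gives $\gap(Q)\le6k^2/(d^2-1)$, and (\ref{gap}) applies. A doubly stochastic one-hop matrix on a path is symmetric, because the flows across each link must balance.

(iii) If $\lambda$ has real part $x$ and $|\lambda|\le1$, then $1-\mathrm{Re}\,\lambda^2\le2(1-x^2)\le4(1-x)$.
\end{IEEEproof}

Our main result is that the second hop closes the gap between (i) and (ii) on every network. Put $\ell:=\log_2(2d)$.

\begin{thm}
\label{thm:main}
There is an absolute constant $c$ such that, for the uniform average on any connected undirected graph,
\[
\frac1{4\Phi^*}\ \le\ \tau_\infty\ \le\ \tau_2\ \le\ \frac{\ell^{\,c}}{\Phi^*}.
\]
\end{thm}

\begin{remark}
The mean error of the reinforcement learning scheme of \cite{BMS}, with stepsize $a$, synchronous updates and no delays, evolves by a matrix with eigenvalues $1-a$ and $1-a(1-\lambda)$, where $\lambda\ne1$ ranges over the spectrum of $Q$ \cite[Th.~5]{BMS}. Since $|1-\lambda|^2\le2\,\mathrm{Re}(1-\lambda)$,
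\[
|1-a(1-\lambda)|^2\le1-2a(1-a)\gap(Q).
\]
For $0<a\le1/2$, Theorem \ref{thm:main} therefore gives a two-hop scheme whose mean error has spectral radius at most $1-a\Phi^*/\ell^{c}$, after enlarging $c$.
\end{remark}

In the proof we write $L:=1/\Phi^*\ge1$. The notation $A\lesssim B$ means $A\le\ell^{c}B$ for some absolute constant $c$. We shall build plans whose weights are \emph{rates}, with equal total rates into and out of each node, but with no bound on the loads. Dividing by the largest load makes such a plan admissible and slows its Markov chain by that factor. It thus suffices to find two-hop rates with loads $\lesssim L$ and mixing time $\lesssim1$.

\section{Two hops on a tree}
\label{sec:tree}

Take a tree with $m$ nodes and root $v$. Let $s_u$ be the number of descendants of $u$, including $u$. For each $u\neq v$, with root path $v=u_0,u_1,\ldots,u_k=u$, form the cycle
\[
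u_0\to u_1\to u_3\to\cdots\to u_4\to u_2\to u_0,
\]
which goes out through the odd positions and returns through the even ones. Give each move of each cycle rate one. We call the sum of these the \emph{tree rates}. They are balanced and two-hop. Each cycle traces its root path once in each direction, so the loads are at most $2m$. The total rate out of $u\ne v$ is $s_u$, and that out of $v$ is $m-1$.

\begin{thm}
\label{thm:tree}
For $m\ge2$, the tree rates have these properties.
\begin{itemize}
\item[(i)] The duration of an excursion from the root is exactly exponential with mean one.
\item[(ii)] The mean time to reach the root from any node is at most $1+\ln m$.
\item[(iii)] The characteristic polynomial of the generator is
\[
\frac{z(z+m)}{z+1}\prod_{u\neq v}(z+s_u).
\]
\end{itemize}
\end{thm}

\begin{IEEEproof}
The root jumps to a child $u$ at rate $s_u$. A node of odd depth jumps to a grandchild $u$ at rate $s_u$, and to its parent and each child at rate one. Any other node jumps only to its grandparent. The jump probabilities telescope, so an excursion follows each of the $m-1$ cycles with equal probability. Given the cycle, its duration is a sum of independent exponentials with rates $s_{u_1},\ldots,s_{u_k}$.

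Now consider a particle that starts at a child $u$ of the root with probability $s_u/(m-1)$, moves to any child $u'$ of its current node at rate $s_{u'}$, and dies at rate one. It dies at a uniformly distributed nonroot node, after the same sum of exponentials. Its lifetime is exponential with mean one, which proves (i).

A trajectory to the root visits distinct nodes of a single root path. Their $s_u$ are distinct integers, which gives (ii).

The jumps among nonroot nodes contain no cycle, so that block of the generator is triangular in a suitable order. By (i), the Schur complement at the root is $z+(m-1)-(m-1)/(1+z)$. This gives (iii).
\end{IEEEproof}

Any spanning tree thus yields an explicit admissible two-hop matrix with real spectrum and gap at least $1/(2d)$. In the general construction we use trees as exponential waiting rooms, which damp oscillations.

\begin{lemma}
\label{lem:smooth}
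Partition $\V$ into rooted trees, with root set $W$ of size at most $d/2$. Let $X(\cdot)$ be the chain given by the tree rates together with some balanced rates on $W$. Let $M\ge\ell$. Suppose that from every initial node there is a possibly randomized stopping time $\sigma$ with $E[\sigma]\le M$, and that the resulting laws of $X(\sigma)$ are pairwise within $1/2$ in total variation. Then the mixing time of $X(\cdot)$ is $O(M^3)$.
\end{lemma}

\begin{IEEEproof}
Since $\eta$ is stationary, all communicating classes are closed, and the hypothesis then forces irreducibility. Let $R$ be the generator. Fix $g:\V\to[0,1]$ with mean $\bar g$, and let $V$ solve the Poisson equation $RV=\bar g\one-g$. Dynkin's formula at $\sigma$ gives $\|V\|_{sp}\le2M+\frac12\|V\|_{sp}$, so $\|V\|_{sp}\le4M$. With $\theta:=64M$, it follows that for any initial law
\begin{equation}
\Big|\frac1\theta\int_0^\theta E[g(X(s))]\,ds-\bar g\Big|\le\frac1{16}. \label{cesaro}
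\end{equation}

Taking $g$ to be the indicator of $\V\setminus W$ shows that the chain visits this set by time $\theta$ with probability at least $1/3$. Its mean hitting time is therefore at most $3\theta$. Let $N:=\lceil(16\theta)^2\rceil$ and let $\rho$ be the end of the $N$th complete excursion from $W$. By Theorem \ref{thm:tree}, $E[\rho]\le4N\theta$.

Every excursion returns to its starting point, and the law of its duration does not depend on that point. Hence $\rho=\rho_0+Z$, where $Z$ is a sum of $N$ unit exponentials and is independent of $(\rho_0,X(\rho))$. The density of $Z$ is unimodal and bounded by $N^{-1/2}$. So for $0\le s\le\theta$, the laws of $(\rho,X(\rho))$ and $(\rho-s,X(\rho))$ are within $sN^{-1/2}\le1/16$. For $t:=64N\theta$, the strong Markov property at $\rho$ gives
\[
\big|E[g(X(t+s))]-E[g(X(t))]\big|\le\tfrac1{16}+\Pr\{\rho>t\}\le\tfrac18.
\]
Average over $s$ and apply (\ref{cesaro}) from time $t$. This gives $|E[g(X(t))]-\bar g|\le1/4$, with $t=O(M^3)$.
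\end{IEEEproof}

Applied to one spanning tree, with $\sigma$ the hitting time of the root, the lemma gives $\tau_2\lesssim d$. This proves Theorem \ref{thm:main} unless
\begin{equation}
d\ge\ell^{c_0}L, \label{large}
\end{equation}
where $c_0$ is an absolute constant that we may take as large as we wish. We assume (\ref{large}) through Section \ref{sec:time}. No exponent hidden in $\lesssim$ below depends on $c_0$.

\section{A small core}
\label{sec:core}

Lemma \ref{lem:smooth} needs half the agents to hang from the rest in trees. We now arrange this while keeping the rest well connected.

\begin{lemma}
\label{lem:core}
There are a bipartite subgraph $\HH$ of $\G$ with node set $W$, a set $T\subseteq W$, and a partition of $\V$ into trees with root set $W$, with the following properties. The maximum degree $\Delta$ of $\HH$ and the size $m(v)$ of the tree at $v$ satisfy
\[
|W|\le d/2,\quad\Delta\lesssim1,\quad m(v)\lesssim L,\quad d/L\lesssim|T|.
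\]
For all $S\subseteq W$, with $\partial S$ its edge boundary in $\HH$ and $m(S):=\sum_{v\in S}m(v)$,
\begin{align}
\min(|S\cap T|,|T\setminus S|)&\lesssim|\partial S|, \label{linked}\\
m(S)&\lesssim L\,(|\partial S|+|S\cap T|). \label{mass}
\end{align}
\end{lemma}

\begin{IEEEproof}
\emph{Terminals.} A maximizer $P$ in the definition of $\Phi^*$ may be replaced by $(P+P^T)/2$. Use its entries as capacities in Theorem \ref{app:lr}. This routes $\Omega(1/(d\ell L))$ units between each pair of nodes, and the total capacity at a node is at most one. Normalizing, we get a random path $\gamma_{ij}$ from $i$ to $j$, trivial if $i=j$, such that
\[
\frac1{d^2}\sum_{i,j}\Pr\{v\in\gamma_{ij}\}\le\frac Jd\quad\forall v,
\]
where $J$ is a constant multiple of $\ell L$.

Choose an even $k\in[d/(100J),d/(50J)]$ and independent uniform nodes $t_1,\ldots,t_k$. Let $T$ be the set of these \emph{terminals}. Take the expander of Theorem \ref{app:exp} on $\{1,\ldots,k\}$, and for each of its edges $ij$ draw a path from the law of $\gamma_{t_it_j}$, independently given the terminals. These $3k/2$ paths have at most $0.03d$ nodes in expectation, hence at most $d/4$ with probability at least $0.88$. The paths of any one perfect matching are independent. By Chernoff's bound, with high probability each node lies on $O(\ell)$ paths.

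Next let each node $i$ send $1/k$ units of flow to each $t_j$, split according to the law of $\gamma_{it_j}$. The flow through a given node is a sum of $k$ independent terms in $[0,d/k]$, with total mean at most $J\le d/k$. With high probability it is $O(\ell d/k)$ at every node. Fix an outcome with all these properties, and stop the flow at the first terminal it meets. Theorem \ref{app:conf} gives a spanning forest with root set $T$ whose trees have size at most some $J'\lesssim L$. In particular $|T|\ge d/J'$. Let $\omega_i$ be the path from $i$ to its root in this forest.

\emph{The core.} Sample $N:=\lfloor d/(4J')\rfloor$ of the paths $\omega_i$, independently and uniformly. Let $\HH_0$ be the union of these and the $3k/2$ earlier paths, and let $W$ be its node set. Then $|W|\le d/2$. A node lies on at most $J'$ of the $\omega_i$, so with high probability every node lies on at most $D=O(\ell)$ of the paths that make up $\HH_0$. The degrees in $\HH_0$ are then at most $2D$. Also (\ref{linked}) holds in $\HH_0$, because an expander is embedded on the terminals with congestion at most $D$. Attach each node $i$, along $\omega_i$, to the first node of $W$ on $\omega_i$. This gives the required partition, with $m(v)\le J'$.

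\emph{The masses.} We prove (\ref{mass}) by counting, in the manner of an $\epsilon$-net argument \cite{HW}. Call a subpath of any $\omega_i$, $i\in\V$, or of one of the $3k/2$ earlier paths, a \emph{piece}. There are at most $d^4$ pieces. Let $b(S)$ be the number of $i$ for which $\omega_i$ meets $S$. If $Nb(S)/d\ge48s\ln d$, then by Chernoff's bound the probability that at most $s$ sampled paths meet $S$ is at most $d^{-6s}$. There are at most $d^{4s}$ nonempty unions of at most $s$ pieces. So with high probability, for every $s\ge1$, each such union $S$ that meets at most $s$ sampled paths has
\[
b(S)<48s(d/N)\ln d\lesssim Ls.
\]

Now take a nonempty $S\subseteq W$ and put $s:=D(|\partial S|+|S\cap T|)$, with the boundary taken in $\HH_0$. Each path making up $\HH_0$ ends in $T$. So each of its maximal subpaths in $S$ either ends at a terminal or is followed by an edge of $\partial S$. There are at most $s$ such subpaths altogether. Thus $S$ is a union of at most $s$ pieces and meets at most $s$ sampled paths. Since $m(S)\le b(S)$, (\ref{mass}) holds in $\HH_0$.

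Finally, keep only the edges of a maximum cut of $\HH_0$, and call the result $\HH$. By a classical observation of Erd\H{o}s, this retains at least half of every $\partial S$: otherwise, moving each node of $S$ to the opposite side would enlarge the cut.
\end{IEEEproof}

\section{Lanes and rungs}
\label{sec:lanes}

Let $h$ be the expansion constant in Theorem \ref{app:krv}, and let $K=O(\ell^2)$ bound the number of rounds there for games on at most $d$ vertices. We need a path-of-sets system, as defined in the Appendix, that is accessible to all the mass $m$.

\begin{lemma}
\label{lem:system}
$\HH$ contains a strong path-of-sets system $S_0,\ldots,S_{K+1}$ whose width $w\ge100$ is a multiple of four and satisfies $d/w\lesssim L$. Put $A^-:=B_0$ and $A^+:=A_{K+1}$. For each $A\in\{A^-,A^+\}$ there is a family of $d$ paths in $\HH$ ending in $A$, with $m(v)$ of them starting at each $v\in W$, such that every node lies on $\lesssim L$ of them.
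\end{lemma}

\begin{IEEEproof}
By (\ref{linked}) there is $\beta\in(0,1]$ with $1/\beta\lesssim1$ and
\[
|\partial S|\ge g(S):=\lceil\beta\min(|S\cap T|,|T\setminus S|)\rceil\quad\forall S\subseteq W.
\]
Let $\HH'$ be an edge-minimal spanning subgraph of $\HH$ with this property, and write $\partial'$ for boundaries in $\HH'$. Let $t$ be its treewidth. Some set $Z$ of at most $t+1$ nodes leaves components with at most $|T|/2$ terminals each. Summing the cut condition over these components gives $\Delta|Z|\ge\beta(|T|-|Z|)$, so $|T|\lesssim t+1$. By Theorem \ref{app:pos} and (\ref{large}), $\HH'$ contains the desired system, with $|T|\lesssim w$.

Fix $A\in\{A^-,A^+\}$. We claim that
\begin{equation}
|\partial'U|+|A\setminus U|\ge w/4\quad\forall U\subseteq W\setminus T. \label{claim}
\end{equation}
The argument is a variant of the deletable edge lemma used in \cite{Chu}. If (\ref{claim}) fails, choose a minimal $U\subseteq W\setminus T$ with $|\partial'U|<w/4$ and $|U\cap A|\ge w/4$. Since $A$ is node-well-linked, $|\partial'U|\ge\min(|U\cap A|,|A\setminus U|)$. Hence $|U\cap A|>3w/4$. Nodes of $A$ are not isolated, so $U$ contains both ends of some edge of $\HH'$. By minimality of $\HH'$, this edge belongs to some $\partial'S$ with $|\partial'S|=g(S)$. Counting edges gives
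\[
|\partial'(S\setminus U)|+|\partial'(U\setminus S)|\le|\partial'S|+|\partial'U|.
\]
Since $S\setminus U$ has the same terminals as $S$, the first term is at least $g(S)$. Thus $|\partial'(U\setminus S)|\le|\partial'U|$. Applying the same argument to the complement of $S$ gives $|\partial'(U\cap S)|\le|\partial'U|$. Both $U\setminus S$ and $U\cap S$ are proper subsets of $U$, and one of them contains at least $w/4$ nodes of $A$. This contradiction proves (\ref{claim}).

We deduce that $|S\cap T|\lesssim|\partial S|+|S\cap A|$ for every $S\subseteq W$. If $|S\cap T|\le|T|/2$, this follows from (\ref{linked}). Otherwise $|T\setminus S|\lesssim|\partial S|$, and (\ref{claim}) for $U=W\setminus(S\cup T)$ gives
\[
w/4\le|\partial S|+|S\cap A|+(\Delta+1)|T\setminus S|.
\]
This suffices because $|T|\lesssim w$.

With (\ref{mass}) we obtain $m(S)\le L'(|\partial S|+|S\cap A|)$ for an integer $L'\lesssim L$. By the max-flow min-cut theorem, the supplies $m$ can be routed integrally to $A$ with at most $L'$ units on each edge. A path decomposition has at most $m(v)+\Delta L'$ paths through any node $v$.
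\end{IEEEproof}

Call the paths ending in $A^-$ \emph{red feeders}, and those ending in $A^+$ \emph{blue feeders}. The system also provides $w$ disjoint paths from $A^-$ to $A^+$. Each meets $S_0\cup S_{K+1}$ only at its ends and contains one node of every $A_j$, $1\le j\le K$. A \emph{lane} is one of these paths with its endpoint in $A^-$ removed.

Feeders may cross lanes, which would scatter the traffic on them. We prevent this by sacrificing a few lanes. Put
\[
\Lambda:=\lceil100d/(hw)\rceil\lesssim L.
\]
Given some disjoint paths, called tracks, and a family of $d$ feeders, \emph{rationing} is the following procedure. Take the feeders in turn. Cut each one off at its first node that lies on a track where fewer than $\Lambda$ feeders have been cut so far. If there is no such node, leave it whole. At the end, call a track \emph{closed} if $\Lambda$ feeders were cut on it, and \emph{open} otherwise. Then:
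\begin{itemize}
\item at most $d/\Lambda\le hw/100$ tracks are closed;
\item a feeder, as shortened, meets an open track only at the node where it was cut.
\end{itemize}

First ration the red feeders, with the lanes as tracks. Select $n:=w/2$ open lanes and play the game of Theorem \ref{app:krv} on them. In round $j$, the proposed bisection determines two disjoint subsets of $A_j$ of equal size. Join them by disjoint paths in $S_j$, directed from the first to the second, and reply with the resulting matching. Call these paths \emph{rungs}. All rungs are disjoint. They form a multigraph on the selected lanes with degrees at most $K$ and expansion at least $h$.

Next ration the blue feeders, with the rungs as tracks.

\begin{lemma}
\label{lem:prune}
There is a set $\Gamma$ of at least $w/4$ selected lanes on which the open rungs have expansion at least $h/2$.
\end{lemma}

\begin{IEEEproof}
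At most $hn/50$ rungs are closed. Let $S$ be a largest set of at most $n/2$ selected lanes with at most $h|S|/2$ open rungs on its boundary. Expansion gives $|S|\le n/25$. Let $\Gamma$ consist of the other selected lanes. Suppose some $U\subset\Gamma$, with $0<|U|\le|\Gamma|/2$, is joined to $\Gamma\setminus U$ by fewer than $h|U|/2$ open rungs. Then $S\cup U$ has at most $h|S\cup U|/2$ open boundary rungs, and maximality gives $n/2<|S\cup U|\le0.52n$. So it has at most $0.26hn$ of them. Expansion applied to its complement gives at least $0.48hn-0.02hn$, a contradiction.
\end{IEEEproof}

Call the lanes in $\Gamma$ \emph{forward} and all other open lanes \emph{backward}. There are at most $w/2$ of the former and at least $0.49w$ of the latter. An open rung between two forward lanes is \emph{live}.

\section{The two-hop plan}
\label{sec:plan}

\subsection{A circulation on two copies}

Take a red and a blue copy of $\HH$, with states $v^\rr$ and $v^\bb$, and join $v^\rr$ to $v^\bb$ for every $v\in W$. For a lane coming from a path with ends $u\in A^-$ and $v\in A^+$, call $u^\rr$ its \emph{left port} and $v^\bb$ its \emph{right port}. Its \emph{route} is the path consisting of the left port, the red copy of the lane, and the right port. The route is directed left to right if the lane is forward, and right to left otherwise. The route of a rung from $u$ to $v$ consists of $u^\rr$, the blue copy of the rung, and $v^\rr$.

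Put $\mu:=1000K\ell\Lambda$ and add up the following flows.
\begin{enumerate}
\item For each $v\in W$, send $m(v)$ units from $v^\bb$ to $v^\rr$.
\item Send one unit along the red copy of each red feeder. If it was cut on a lane, continue to the end of that lane's route.
\item Send one unit in reverse along the blue copy of each blue feeder. If it was cut on a rung, first bring this unit to the cut: start at the beginning of the route of the lane where the rung originates, and follow that route and then the route of the rung.
\item For each live rung, send $\Lambda$ units from the left port of its first lane to the right port of its second, following the first lane, the rung, and the second lane.
\item Send $\mu$ units along each forward route and $\nu$ units along each backward route.
\end{enumerate}
The sum is balanced except at the ports. Items 1--3 combine into $d$ unit flows between ports, so items 1--4 move at most $d+Kw\Lambda\le2Kw\Lambda$ units between the two sides. Choose $\nu$ so that the net transport from left to right is zero. The counts of forward and backward lanes give $\mu/5\le\nu\le2\mu$.

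The imbalances at the left ports now sum to zero, and each is at most some $F\lesssim L$ in absolute value. The net imbalance of $S\subseteq S_0$ is at most $F\min(|S\cap A^-|,|A^-\setminus S|)$. By node-well-linkedness, this is at most $F$ times the number of edges between $S$ and $S_0\setminus S$. So a flow in the red copy of $S_0$, with at most $F$ on each edge, cancels these imbalances. Do the same for the right ports in the blue copy of $S_{K+1}$.

The result is a circulation $f(x,y)\ge0$; flows in opposite directions are not cancelled. Its throughputs $f(x):=\sum_yf(x,y)$ satisfy $1\le f(x)\lesssim L$. Let $\xi$ be the chain with transition probabilities $f(x,y)/f(x)$. Its reversal $\xi^*$ has transition probabilities $f(y,x)/f(x)$. From now on, the states of a lane are its red copies. A \emph{side edge} of a lane is a directed edge into or out of these states that does not belong to its route. Put $\delta:=10K\Lambda/\mu=1/(100\ell)$.

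\begin{lemma}
\label{lem:flow}
The circulation has the following properties.
\begin{itemize}
\item[(i)] Flow passes from red to blue only from open lanes. The side edges of an open lane carry at most $2K\Lambda$ in total into it, and at most $2K\Lambda$ out of it. All the latter flow goes to blue states.
\item[(ii)] From any state of an open lane, $\xi$ follows the route to its end with probability at least $1-\delta$. Likewise, $\xi^*$ follows it back to its beginning with probability at least $1-\delta$.
\item[(iii)] From the first state of the route of a live rung, $\xi$ follows that whole route with probability at least $\Lambda/(2\mu)$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(i) Flow goes from red to blue only at the start of a rung or the end of a forward route. Lanes avoid $S_0$, and red feeders meet open lanes only where they are cut. So the side inflow of an open lane consists of at most $\Lambda$ units from each of at most $K$ live rungs, and at most one unit for each of the fewer than $\Lambda$ feeders cut on it. This accounts for item 1 too, since all red feeders starting on an open lane are cut at once. The side outflow enters at most $K$ rungs, each taking at most $2\Lambda$.

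(ii) Each state of the lane has throughput at least $\mu/5$. Sum the probabilities of taking a side edge, using (i).

(iii) Blue feeders meet an open rung only where they are cut, and rungs avoid $S_{K+1}$. Hence the blue states of the rung receive flow only along its route. The transition probabilities therefore telescope to the flow on the last edge divided by the throughput of the first state. The former is at least $\Lambda$. The latter, like every throughput on a forward lane, is at most $\mu+(2K+1)\Lambda\le2\mu$.
\end{IEEEproof}

\subsection{From two copies to two hops}

Recall that $\HH$ is bipartite. Declare $v^\rr$ \emph{real} for $v$ on one side, and $v^\bb$ real for $v$ on the other side. Call the remaining states \emph{virtual}. Each agent in $W$ has exactly one real state, and every edge of the two-copy graph joins a real state to a virtual one.

For distinct real states $x,z$ and a virtual state $y$, project $x,y,z$ to a walk in $\G$ and give it the rate
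\begin{equation}
f(x,y)f(y,z)/f(y). \label{fold}
\end{equation}
These walks have at most two steps. Their rates are balanced because $f$ is a circulation, and the load at $v$ is at most $f(v^\rr)+f(v^\bb)$. Our plan consists of (\ref{fold}) together with the tree rates on the trees of Lemma \ref{lem:core}. All its loads are $\lesssim L$.

\section{Convergence time}
\label{sec:time}

Write $m(x):=m(v)$ for both copies $x$ of $v$. Let $Y$ be the continuous time chain with rates $f(x,y)/m(x)$. Its jump chain is $\xi$ and its stationary measure is $m$. Its reversal $Y^*$ has rates $f(y,x)/m(x)$. A \emph{passage} is a jump along the first edge of a forward route. We show that passages are frequent, and then that their positions mix rapidly.

\begin{lemma}
\label{lem:passage}
From every state, the mean time until $Y$ makes a passage is $\lesssim1$.
\end{lemma}

\begin{IEEEproof}
We use the following \emph{reversal principle}. Kill $Y$ when it leaves a given set of states or uses a given set of edges. Kill $Y^*$ when it leaves the same set or uses those edges in reverse. The killed kernels satisfy $m(x)p_t(x,y)=m(y)p^*_t(y,x)$. Suppose one chain has mean lifetime at most $M$ from every state. Then it survives to time $2Mj$ with probability at most $2^{-j}$. Since $m\ge1$ has total mass $2d$, the other survives with probability at most $2d\cdot2^{-j}$. Its mean lifetime is thus $O(\ell M)$ from every state.

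By item 1 of the construction, $Y$ leaves the blue copy at rate at least one, and $Y^*$ leaves the red copy at rate at least one. By the reversal principle, $Y$ also leaves the red copy in mean time $\lesssim1$.

Let $\F$ be the set of states of forward lanes. We claim that from any red state, $Y$ reaches $\F$ before turning blue with probability at least $1/2$. Kill $\xi$ when it reaches $\F$ or turns blue. Call a jump along the last edge of a backward route a \emph{return}. Let $r(i,k)$ be the probability that, after a return from lane $i$, the killed chain makes another return and the first such is from lane $k$.

Let $\phi_i\ge\mu/5$ be the flow on the last edge of route $i$. In the stationary version of the unkilled chain, normalize frequencies so that each edge is used with frequency equal to its flow. The segments counted by $r(i,k)$ then occur with frequency $\phi_ir(i,k)$, and distinct segments share no jump. Each starts off the lanes and stays red, whereas a backward route begins at a blue state. So each must enter lane $k$ by a side edge. By Lemma \ref{lem:flow}(i),
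\[
\sum_i\phi_ir(i,k)\le2K\Lambda,\qquad\text{whence}\qquad\sum_ir(i,k)\le\delta.
\]
The entries of the $j$th power of $[[r(i,k)]]$ therefore sum to at most $w\delta^j$. The killed chain makes more than $j$ returns with probability at most $\min(1,w\delta^j)$, so it makes at most $\ell+2$ returns on average.

The killed chain can turn blue only from a backward lane. Each visit to such a lane ends either in a return or by turning blue, the latter with conditional probability at most $\delta$. There are at most $\ell+3$ visits on average. So it turns blue with probability at most $\delta(\ell+3)\le1/2$, which proves the claim.

It follows that $Y$ hits $\F$ in mean time $\lesssim1$ from every state. By the reversal principle, so does $Y^*$. From $\F$, by Lemma \ref{lem:flow}(ii), $Y^*$ crosses the first edge of a forward route in reverse before leaving the red copy, with probability at least $1/2$. Hence it makes such a crossing in mean time $\lesssim1$ from every state. One more use of the reversal principle completes the proof.
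\end{IEEEproof}

The lanes of successive passages form a Markov chain on $\Gamma$, with transition matrix $\Pi$, say. This is the chain of edges used by $\xi$, watched on a subset. It therefore has a stationary law $\pi$ proportional to the flows on the first edges of the forward routes. These flows lie in $[\mu,2\mu]$.

\begin{lemma}
\label{lem:mix}
For some $N\lesssim1$, every row of $\Pi^N$ is within $1/4$ of $\pi$ in total variation.
\end{lemma}

\begin{IEEEproof}
Let $g:\Gamma\to\mathbb{R}$ have mean zero under $\pi$. Put $u:=\Pi g$ and $\sigma_i^2:=\sum_k\Pi(i,k)(g(k)-u(i))^2$. In the norm of $L^2(\pi)$,
\[
\sum_i\pi_i\sigma_i^2=\|g\|^2-\|u\|^2.
\]
Consider a live rung from lane $i$ to lane $k$. By Lemma \ref{lem:flow}, after a passage into either of these lanes, $\xi$ reaches the right port of $k$ before the next passage with probability at least $\epsilon:=\Lambda/(8\mu)$. Let $z$ be the mean value of $g$ at the next passage, starting from that port. Jensen's inequality gives $\sigma_i^2\ge\epsilon(z-u(i))^2$ and $\sigma_k^2\ge\epsilon(z-u(k))^2$. Hence
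\[
(u(i)-u(k))^2\le(2/\epsilon)(\sigma_i^2+\sigma_k^2).
\]
Sum this over the live rungs. They have degrees at most $K$ and, by Lemma \ref{lem:prune}, expansion at least $h/2$. Since $\pi$ is uniform up to a factor of two and $1/\epsilon\lesssim1$, Cheeger's inequality (\ref{cheeger}) gives $\|u\|^2\lesssim\|g\|^2-\|u\|^2$. Thus $\Pi$ contracts functions of mean zero by a factor $1-\ell^{-c}$. The lemma follows because $\min_i\pi_i\ge1/(2d)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Let $X(\cdot)$ be the chain on $\V$ defined by our plan. It reaches $W$ in mean time at most $1+\ln d$. At $v\in W$, with real state $x$, it begins a tree excursion at rate $m(v)-1$. At rate $f(x)$ it instead performs two steps of $\xi$, which may lead back to $x$. By Theorem \ref{thm:tree}(i), the mean time until the next double step is $m(v)/f(x)$. This is the mean holding time of $Y$ at $x$, and $X(\cdot)$ spends no time at virtual states.

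Let $\sigma$ be the time of the double step containing the $(N+1)$th passage. Lemma \ref{lem:passage} gives $E[\sigma]\lesssim1$. The edge of that passage determines the conditional law of $X(\sigma)$: it is the head of the edge if the head is real, and one step of $\xi$ further otherwise. By Lemma \ref{lem:mix}, the laws of $X(\sigma)$ from any two initial nodes are within $1/2$.

Lemma \ref{lem:smooth} now shows that $X(\cdot)$ mixes in time $\lesssim1$. Dividing the rates by the largest load gives an admissible two-hop plan with $\tau(Q)\lesssim L$. The lower bound is Theorem \ref{thm:lower}(i).
\end{IEEEproof}

\section{Further observations}
\label{sec:misc}

\subsection{A logarithm is needed}

On a cubic expander, $\Phi^*$ is bounded below by a constant. With probability at least $3/4$, the chain with generator $Q-I$ makes at most $4t$ jumps by time $t$. For a two-hop plan, a ball of radius $8\tau(Q)$ must therefore contain half the nodes. Hence $\tau_2=\Omega(\log d)$, and the factor $\ell^c$ in Theorem \ref{thm:main} cannot be replaced by a constant.

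\subsection{Nonuniform averages}

For a general target $\eta$, replace double stochasticity by $\eta^TQ=\eta^T$. Two hops then need not compete with three. Take the path on four nodes, with $\eta=(\frac12-\epsilon,\epsilon,\epsilon,\frac12-\epsilon)$. The three-hop matrix $\frac34I+\frac14\one\eta^T$ has loads at most one and $\tau\le4\ln4$. In a two-hop plan, every move from $\{1,2\}$ to $\{3,4\}$ starts at node 2 or ends at node 3. The stationary flow across this cut is thus at most $2\epsilon$. Starting the chain from $\eta$ conditioned on $\{1,2\}$, the argument of Theorem \ref{thm:lower}(i) gives $\tau_2\ge1/(16\epsilon)$.

\subsection{What is not addressed}

Theorem \ref{thm:main} is an existence result. Its construction uses knowledge of the whole network, and the exponent $c$, which depends on Theorem \ref{app:pos}, is large. Also, our criterion depends only on the polling matrix, as does the spectral comparison in \cite[Sec.~V-A]{BMS}. We have not estimated the extra error that arises at a fixed stepsize when relays supply stale values.

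\appendices

\section{Flows, expanders and treewidth}

We collect here the published results used above. A multigraph has \emph{expansion at least $h$} if every set $S$ of at most half its vertices has at least $h|S|$ boundary edges. If its degrees are at most $K$, Cheeger's inequality states that
\begin{equation}
\sum_{\text{edges }ik}(u(i)-u(k))^2\ge\frac{h^2}{2K}\min_z\sum_i(u(i)-z)^2. \label{cheeger}
\end{equation}

\begin{thm}[\cite{LR}]
\label{app:lr}
In an undirected graph with $d$ nodes and edge capacities, one can simultaneously route, between every pair of nodes and within the capacities, a flow of value
\[
\Omega\Big(\frac1{\log d}\min_{\emptyset\neq S\neq\V}\frac{\mathrm{cap}(S,\V\setminus S)}{|S|\,|\V\setminus S|}\Big).
\]
\end{thm}

\begin{thm}[\cite{MSS}]
\label{app:exp}
For every even $k$ there is a multigraph on $k$ vertices that is a union of three perfect matchings and whose expansion is at least an absolute positive constant.
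\end{thm}

\begin{thm}[\cite{Conf}]
\label{app:conf}
Suppose that nonnegative node demands in a directed graph can be routed to a set of $k$ sinks with at most $C$ units through each node, including the sinks. Then they can be routed along a forest rooted at the sinks in which each tree has total demand at most $(1+\ln k)C$.
\end{thm}

Two disjoint node sets are \emph{linked} if any two subsets of equal size, one from each, can be joined by that many node-disjoint paths. A set is \emph{node-well-linked} if the same holds for any two of its own subsets of equal size. A \emph{strong path-of-sets system} of width $w$ and length $r$ consists of the following.
\begin{itemize}
\item Disjoint node sets $S_0,\ldots,S_{r-1}$, each inducing a connected subgraph.
\item Disjoint sets $A_j,B_j\subseteq S_j$ of size $w$. In the subgraph induced by $S_j$, they are linked and each is node-well-linked.
\item For each $j<r-1$, a family of $w$ paths joining $B_j$ to $A_{j+1}$. All these paths are mutually disjoint and have no interior node in any $S_i$.
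\end{itemize}

\begin{thm}[{\cite[Sec.~3]{CC}}]
\label{app:pos}
There is an absolute constant $c$ such that, for integers $w,r>2$, a graph of treewidth $t\ge2$ with $t>cw(r\log_2t)^c$ contains a strong path-of-sets system of width $w$ and length $r$.
\end{thm}

We also use the standard fact that, in a graph of treewidth $t$ with a node set $T$, one can remove at most $t+1$ nodes so that each remaining component has at most $|T|/2$ nodes of $T$.

The \emph{cut-matching game} is played on an even number $n$ of vertices. In each round the first player proposes a bisection, and the second replies with a perfect matching across it.

\begin{thm}[\cite{KRV}]
\label{app:krv}
There is an absolute constant $h\in(0,1]$ with the following property. The first player has a randomized strategy such that, against any rule for replying, the union of the matchings after $O(\log^2n)$ rounds has expansion at least $h$ with positive probability.
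\end{thm}

\end{document}
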